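# Thermodynamic limits of rewriting a noisy memory in finite time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Landauer's principle prices logical bits, but its sharp finite-time forms prescribe the physical states that carry them. What is the least heat needed to overwrite information by a deadline when the encoding is free? We answer this question for large classical binary registers with independent symmetric noise and driven single-bit flips of bounded rate. The register is rewritten in cycles and read at the end of each. Rates may depend on the whole register, and the hardware that sets them is not charged. For every cycle time we determine the largest writable density and, below it, the exact minimum heat. The converse follows the entropy of a random subset of bits whose size changes during the write. The matching construction assigns exponentially many codewords to each message. If the driven rate is at most $\rho$ times the noise rate, the infimum of the heat per logical bit is $k_{\rm B}T\ln2\,(\sqrt{1+\rho}+1)/(\sqrt{1+\rho}-1)$. With enough redundancy it is approached at every deadline, however short. We also obtain a heat floor for reversible logic performed on the noisy register itself. For finite cells with arbitrary independent, irreducible, bidirectional Markov noise, we determine the exact throughput–power frontier when the cycle time is free.

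Overwriting a bit releases at least $k_{\rm B}T\ln2$ of heat [1]. A deadline adds to this cost. The addition is well understood when the physical distributions, or the regions representing zero and one, are given [2–5]. A designer, however, can spread a message over many physical bits and let many configurations represent it. A limit on the logical operation must therefore hold for all encodings.

Tanabe [6] recently performed this optimization for the task of holding information under persistent noise and bounded repair, finding the storage capacity and the minimum maintenance dissipation. That analysis leaves out the cost of putting the message in place. Its bound for computation also requires the logical transitions to leave the noisy register untouched. Here we treat the transitions that change the stored value, in the same physical model.

Several earlier results bear on this problem. Collective driving can make the excess work of erasure subextensive when the whole system relaxes with one time constant, and Ref. [7] asks how this changes under more realistic kinetics. Recent studies consider one logical bit carried by many two-level systems [8] and rate-limited writing of a prescribed encoding [9]. Noise is known to impose a cost on reversible computing [10]. In information theory, assigning many codewords to each message is the standard way to write over a known state [11–14], with resources such as changed symbols or write attempts. We use that idea, and show that it attains the minimum heat among all admissible continuous-time dynamics.

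## Physical model and rewriting capacity

The register is $S\in\{0,1\}^M$. The full state is $Z=(S,A)$, with an auxiliary variable $A$ in a finite set $\mathcal A$. As in Ref. [6], a noise channel that cannot be switched off flips each bit at rate $\lambda\ge0$. Every other transition changes at most one bit of $S$, and the total driven flip rate of each bit is at most $r>0$. Transitions of $A$ alone may have any bounded rates.

A jump $z\to z'$ releases heat $\ln(w_{zz'}/w_{z'z})$ in units of $k_{\rm B}T$, where both rates belong to the same channel [15]. Entropies are in nats, $h$ is the binary entropy, and $h_2=h/\ln2$.

The device runs for $N$ cycles of duration $\tau$. At the start of cycle $n$ it receives a uniform $K$-bit message $X_n$, independent of the past. During that cycle the driven rates may depend on $n$, $X_n$, time and $Z$. At the end, a decoder, which may depend on $n$, estimates $X_n$ from $S$. No free reset takes place between cycles.

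Let $\varepsilon$ be the error probability and $\bar Q$ the expected heat, both averaged over cycles. A sequence of devices is *reliable at density $R$* if

$$M,N\to\infty,\qquad K/M\to R,\qquad \varepsilon\to0,\qquad \ln|\mathcal A|=o(NM).$$

The last condition prevents $A$ from acting as an inexhaustible blank tape. Put $\Lambda=2\lambda+r$ and $q_*=\lambda/\Lambda$.

**Theorem 1 (rewriting capacity).** *For every $\tau>0$, the supremum of the densities of reliable sequences is*

$$C(\tau)=\max_{q_*\le q\le1/2}\Big[h_2(q)-h_2\big(q_*+(q-q_*)e^{-\Lambda\tau}\big)\Big].\qquad(1)$$

As $\tau\to\infty$, this tends to the storage capacity $1-h_2(q_*)$ of Ref. [6]. Driving an equilibrated register towards one codeword per message corresponds to $q=1/2$, which gives a density of order $\tau^2$ at short times. The capacity is of order $\tau$.

## Exact heat–density–time frontier

Call a continuously differentiable path $q:[0,\tau]\to(0,1/2]$ admissible if its driven current satisfies

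$$j_t=\lambda(1-2q_t)-\dot q_t\in[0,rq_t).$$

Define

$$\mathcal Q(R,\tau)=\min\left\{\int_0^\tau j_t\ln\frac{r(1-q_t)}{rq_t-j_t}\,\mathrm dt\ :\ q\text{ admissible},\ h_2(q_0)-h_2(q_\tau)=R\right\}.\qquad(2)$$

Both endpoints are free, apart from their entropy difference.

**Theorem 2 (minimum heat).** *Let $0<R<C(\tau)$. The minimum in (2) exists, and every sequence reliable at density $R$ satisfies*

$$\liminf\bar Q/M\ge\mathcal Q(R,\tau).\qquad(3)$$

*Equality is attained by a sequence that has no auxiliary variables and uses the same write rule and decoder in every cycle. Its bounds on heat and on message-averaged error hold for every initial configuration.*

For a constant path, the integrand in (2) is the maintenance dissipation per bit found in Ref. [6]. Holding and writing are thus governed by the same one-bit cost.

The converses rest on an entropy speed limit valid at every size. Let $\Sigma$ be the entropy production in one cycle, conditional on the message $X$, and put

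$$\Delta=\frac{H(S(0)\mid X)-H(S(\tau)\mid X)}{M},\qquad\Phi=\mathcal Q(R,\tau)-R\ln2.$$

For each $0<R<C(\tau)$ there is a constant $\theta>0$ such that, for every $M$, every initial distribution and all admissible rates,

$$\Delta\le C(\tau)\ln2,\qquad\frac\Sigma M\ge\Phi+\theta\,(\Delta-R\ln2).\qquad(4)$$

Each inequality is attained by a single bit with a suitable initial distribution. Per bit, no interacting register can therefore remove entropy faster or more cheaply than that bit.

The instantaneous inequality of Ref. [6] conditions each bit on all the others. Used with a constant multiplier, it allows every conditional distribution to stay at its most favourable value throughout the write. We instead condition on a random fraction $a_t$ of the other bits. This fraction starts at one, decreases, and returns to one at the deadline. Taking it proportional to the momentum of the variational problem (2) makes the bound sharp (Methods).

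## Attainability with many codewords per message

The minimizing path constructed in Methods starts at $q_0<1/2$. It appears to require a register that is already correlated with a message not yet received.

Binning [11,12] supplies this correlation. Each message is represented by a set of codewords so large that every configuration lies within distance $Mq_0$ of one of them. The write rule reduces the distance to this set along the path $Mq_t$. At the deadline, the neighbourhood of each set occupies at most a fraction $2^{-MR+o(M)}$ of all configurations. About $2^{MR}$ such sets can then be distinguished. The rule depends only on the current distance, so it never has to record or erase a choice of codeword.

## Landauer's constant under persistent noise

For $\lambda>0$, put $\rho=r/\lambda$ and

$$\Gamma_\rho=\frac{\sqrt{1+\rho}+1}{\sqrt{1+\rho}-1}.\qquad(5)$$

**Theorem 3 (heat per logical bit).** *(a) For $\lambda>0$ and every $\tau>0$,*

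$$\inf_{0<R<C(\tau)}\frac{\mathcal Q(R,\tau)}R=\lim_{R\downarrow0}\frac{\mathcal Q(R,\tau)}R=\Gamma_\rho\ln2.$$

*(b) Let the register have any finite state space and any irreducible noise generator obeying detailed balance. Suppose the total driven rate of each register transition is at most $\rho$ times its noise rate. Let $\bar I$ be the mutual information between message and register at the deadline, averaged over cycles. Then $\bar Q\ge\Gamma_\rho\bar I-O(1/N)$, with a constant depending only on the state spaces, the noise and $\rho$.*

For example, $\Gamma_8=2$ and $\Gamma_{100}\approx1.22$. Landauer's value is recovered only as $\rho\to\infty$. Part (b) includes asymmetric and interacting thermal noise. The reciprocal of (5) has the form of the Kedem–Caplan efficiency of a linear energy converter with a leak [16]. Here the bound holds without a linear-response assumption.

The infimum in (a) is independent of $\tau$: a shorter deadline can be paid for with physical bits instead of heat. This differs from saving energy by parallelization [17], which gives each operation more time. Here the duration of the logical operation is fixed.

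## Consequences for reversible computation

Replace the message in cycle $n$ by a fresh uniform instruction $V_n\in\{0,1\}^K$. The device must add $V_n$, modulo two, to the value decoded at the end of the previous cycle. Each step is a layer of NOT gates and is logically reversible. Define reliability as before.

**Corollary 4.** *In the binary model with $\lambda>0$, every sequence reliable for this task has $R\le C(\tau)$. If $0<R<C(\tau)$, then*

$$\liminf\frac{\bar Q}K\ge\frac{\mathcal Q(R,\tau)}R-\ln2\ge\frac{2\ln2}{\sqrt{1+\rho}-1}.\qquad(6)$$

The same transitions may perform both the logic and the error correction. Neither a slower clock nor a better code removes this floor.

## Throughput under general noise

Now let each of the $M$ cells have a finite state set. The cells undergo independent noise with irreducible rates $\lambda_{kl}$. Driven transitions change at most one cell, and the total driven rate of $k\to l$ in any given cell is at most $r_{kl}$. For both arrays, a positive entry is assumed to have a positive reverse. Detailed balance is not required.

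An *operating point* consists of a strictly positive one-cell distribution $p$ and rates $w_{kl}\le r_{kl}$ that are positive whenever $r_{kl}>0$. Let $\dot p$ be given by the master equation with rates $\lambda_{kl}+w_{kl}$. The rates of entropy removal and heat release are

$$v=\sum_k\dot p_k\ln p_k,\qquad\chi=\sum_{k\ne l}p_k\Big(\lambda_{kl}\ln\frac{\lambda_{kl}}{\lambda_{lk}}+w_{kl}\ln\frac{w_{kl}}{w_{lk}}\Big).$$

With brackets denoting a finite mixture of operating points, define

$$W_*=\sup\{\langle v\rangle:\langle\dot p\rangle=0\},\qquad\Pi(W)=\inf\{\langle\chi\rangle:\langle\dot p\rangle=0,\ \langle v\rangle\ge W\}.\qquad(7)$$

The throughput of a reliable sequence is $R\ln2/\tau$, and its power is $\liminf\bar Q/(M\tau)$.

**Theorem 5 (general cells).** *No reliable sequence has throughput above $W_*$. For $0<W<W_*$, the infimum of the power, over all cycle times and all reliable sequences with throughput at least $W$, equals $\Pi(W)$.*

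## Physical scope and implications

The lower bounds apply to every implementation within the model. The constructions use time-dependent rates that depend on the entire configuration, and the cost of evaluating those rates is not included. The message is supplied externally during its write and need be readable only at the deadline. We do not claim that (6) is attained. For general cells, Theorem 5 optimizes over the cycle time, and the frontier at a prescribed cycle time remains open.

Within these limits, the results identify what interactions can do for writing by rate-limited single-bit flips. They cannot beat the best one-bit trajectory. They can make that trajectory available from any initial configuration and for any message, which is enough to remove the deadline from the minimum heat per logical bit.

## Methods

### Entropy balance on random subsets

Consider one cycle. Let $X$ be any finite-valued label, constant in time, conditional on which $Z$ follows the model. The label may be correlated with $Z(0)$. The rate $\dot\Sigma$ is the sum of $(F-B)\ln(F/B)$ over channels and unordered state pairs, averaged over $X$, where $F$ and $B$ are the two probability fluxes. The entropy balance [15] is

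$$Q=\Sigma+H(Z(0)\mid X)-H(Z(\tau)\mid X).\qquad(8)$$

Let the subset $T$ contain each index independently with probability $a$, and set

$$D(t,a)=\frac1M\,\mathbb E_T\big[\,|T|\ln2-H(S_T(t)\mid X)\big].$$

Then $\Delta=D(\tau,1)-D(0,1)$.

A *context* consists of a uniform index $i$, a subset $T$ of the other indices sampled with density $a$, and a value of $(X,S_T(t))$. Write $\langle\cdot\rangle$ for the average over contexts.

In a context, let $q\le1/2$ be the smaller conditional probability of $S_i$. Let $F$ be the conditional driven flux from the less likely value to the more likely one, and $B$ the reverse flux. Then $F\le rq$. Define

$$d=\ln2-h(q),\qquad x=\ln\frac{1-q}q,\qquad\phi=(1-2q)x,\qquad j=F-B,$$

$$v=jx-\lambda\phi,\qquad\ell=\lambda\phi+j\ln(F/B).$$

We regard $q$, $x$ and $\phi$ as functions of $d$.

**Lemma 1.** *For almost every $t$ and all $a\in[0,1]$,*

$$\partial_aD=\langle d\rangle,\qquad\partial_tD=a\langle v\rangle,\qquad\dot\Sigma\ge M\langle\ell\rangle.\qquad(9)$$

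*Proof.* For any set function $f$,

$$\partial_a\mathbb Ef(T)=\sum_i\mathbb E\big[f(T\cup\{i\})-f(T\setminus\{i\})\big].$$

Here the increment is $\ln2-H(S_i\mid X,S_{T\setminus\{i\}})$, which gives the first identity.

For fixed $T$, the conditional law of $S_T$ changes only through single-bit flips. Each edge contributes to $-\dot H(S_T\mid X)$ its net current times the log-ratio of its two probabilities. The edges in direction $i$ therefore contribute the mean of $v$ over contexts with index $i$ and subset $T\setminus\{i\}$. The event $i\in T$ has probability $a$ and is independent of $T\setminus\{i\}$. This gives the second identity.

Finally, fix $i$ and a subset $T$ not containing it. Group the transitions that flip bit $i$ by the value of $(X,S_T)$, keeping noise and driving separate. By the log-sum inequality, their entropy production is at least the mean of $\ell$. Averaging over $T$ and summing over $i$ gives the third relation.

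Zero probabilities cause no difficulty. Each conditional probability $p$ of a value of $S_T$ is Lipschitz in time and obeys $\dot p\ge-M(\lambda+r)p$. Hence $p\ln p$ is absolutely continuous, and both fluxes vanish at almost every time at which $p=0$. Outside a null set of times, contexts with $q=0$ thus occur only when $\lambda=0$, and they have $v=\ell=0$. ∎

The first identity is the one behind the area theorem for erasure decoding [18]. Varying $a$ with time is analogous to varying the exponent in Gross's proof of hypercontractivity [19], and to the use of auxiliary receivers in network converses [20].

### The one-bit Hamiltonian

The next lemma restates the one-bit estimates of Ref. [6]. We include the proof because strict concavity is needed. Let

$$g(k)=-k\ln(1-k),\qquad G(y)=\max_{0\le k<1}\,[yk-g(k)]\quad(y\ge0).$$

We have $g'(0)=0$, and $g''(k)=(2-k)/(1-k)^2$ increases from $2$. Hence $G'=(g')^{-1}$ is concave, increases from $0$ to $1$, and satisfies $G'(y)\le y/2$. Define

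$$\mathcal H(d,P)=rq\,G(Px)-\lambda(1+P)\phi,\qquad u(d)=\Lambda(q-q_*)x.$$

When $\lambda=0$, both extend continuously by zero to $q=0$.

**Lemma 2.** *In every context, $v\le u(d)$ and $Pv-\ell\le\mathcal H(d,P)$ for all $P\ge0$. The second bound is an equality when $F=rq$ and $j=rq\,G'(Px)$. For $P>0$, the function $\mathcal H(\cdot,P)$ is strictly concave and vanishes at $d=0$. The function $u$ is concave.*

*Proof.* The first bound follows from $j\le rq$. If $j\ge0$, then $F\le rq$ gives $j\ln(F/B)\ge rq\,g(j/(rq))$. The definition of $G$ yields the second bound and its equality case. If $j<0$, then $Pjx-j\ln(F/B)\le0\le rq\,G(Px)$.

For concavity, use $\mathrm dq/\mathrm dx=-q(1-q)$ and $\mathrm dd/\mathrm dx=xq(1-q)$. They give $\phi'(d)=2+2\sinh(x)/x$, which is increasing. With $y=Px$ they also give

$$x^2\frac{\mathrm d}{\mathrm dx}\,\partial_d\big[qG(Px)\big]=(G-yG')+\frac{P(yG''-G')}{1-q}-\frac{q\,yG'}{1-q}.$$

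The first term is nonpositive because $G$ is convex and $G(0)=0$. The second is nonpositive because $G'$ is concave and $G'(0)=0$. The third is negative. Finally, $u=\lim_{P\to\infty}\mathcal H/P$ is a limit of concave functions. ∎

### The optimal path

Put $\delta=R\ln2$ and $D_*=\ln2-h(q_*)$.

**Lemma 3.** *Let $0<R<C(\tau)$. There are constants $E,\theta>0$ and smooth functions $d_t\in(0,D_*)$ and $P_t\in(0,\theta]$ on $[0,\tau]$ such that*

$$\dot d=\partial_P\mathcal H>0,\quad\dot P=-\partial_d\mathcal H,\quad\mathcal H(d_t,P_t)=E,\quad P_0=P_\tau=\theta,\quad d_\tau-d_0=\delta.\qquad(10)$$

*Proof.* Fix $E>0$ and $d\in(0,D_*)$. The function $\mathcal H(d,\cdot)$ is convex and nonpositive at zero, and its slope increases to $u(d)>0$. It therefore takes the value $E$ at exactly one point $P_E(d)>0$, and

$$v_E(d):=\partial_P\mathcal H(d,P_E(d))\ge E/P_E(d).$$

By the implicit function theorem, $P_E(d)$ is smooth in $(E,d)$ and increasing in $E$. Since $P_E\ge E/u$, it diverges at both ends of $(0,D_*)$.

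We have $P_E(d)\le P$ exactly when $\mathcal H(d,P)\ge E$. Strict concavity therefore implies that $P_E$ first decreases strictly and then increases strictly. As $\delta<D_*$, there is a unique interval $[d_0,d_0+\delta]$ at whose endpoints $P_E$ has a common value $\theta$. We have $P_E<\theta$ inside this interval and $P_E>\theta$ outside it. The interval depends continuously on $E$.

Traverse the interval with $\dot d=v_E(d)$, and put $P_t=P_E(d_t)$. Differentiating $\mathcal H(d,P_E(d))=E$ gives $\dot P=-\partial_d\mathcal H$. It remains to choose $E$ so that the duration

$$\tau_E=\int_{d_0}^{d_0+\delta}\frac{\mathrm dd}{v_E(d)}$$

equals $\tau$. This duration is continuous in $E$.

*Large $E$.* The trajectory in (1) solves $\dot d=u(d)$. Because $R<C(\tau)$, some compact interval $J\subset(0,D_*)$ of length $\delta$ has $\int_J\mathrm dd/u<\tau$. The interval $[d_0,d_0+\delta]$ minimizes $\int P_E$ among intervals of that length. Hence

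$$\tau_E\le\frac1E\int_{d_0}^{d_0+\delta}P_E\,\mathrm dd\le\frac1E\int_JP_E\,\mathrm dd\ \longrightarrow\ \int_J\frac{\mathrm dd}u<\tau,$$

where we used the uniform convergence of $\mathcal H/P$ to $u$ on $J$.

*Small $E$.* Suppose that $\tau_E\le\tau$ for all small $E$. The values $\theta\le\max_JP_E$ stay bounded as $E\downarrow0$. Comparing derivatives in $x$ shows that $qx^2\le4d$. On the traversed interval, therefore, $v_E\le r\theta qx^2/2\le2r\theta d$, and so

$$\ln(1+\delta/d_0)\le2r\theta\tau.$$

Both $d_0$ and $\theta$ are thus bounded away from zero. Pass to a subsequence along which they converge. In the limit, $\mathcal H(\cdot,\theta)$ vanishes at the three distinct points $0$, $d_0$ and $d_0+\delta$. This contradicts strict concavity.

The intermediate value theorem now gives an $E$ with $\tau_E=\tau$. ∎

Let $q_t$ correspond to $d_t$. Since $\dot d=-x\dot q$, its current is $j_t=rq_tG'(P_tx_t)\in(0,rq_t)$, so the path is admissible. With $F=rq_t$, the equality case of Lemma 2 and direct substitution give

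$$\ell_t=P_t\dot d_t-E,\qquad\ell_t+\dot d_t=j_t\ln\frac{r(1-q_t)}{rq_t-j_t}.\qquad(11)$$

### The entropy speed limit

Set $a_t=P_t/\theta$. By Lemma 3, $a_t\in(0,1]$ and $a_0=a_\tau=1$. For an arbitrary process, Lemmas 1 and 2 give

$$\theta\frac{\mathrm d}{\mathrm dt}D(t,a_t)-\frac{\dot\Sigma}M\le\big\langle P_tv-\ell+\dot P_td\big\rangle\le\big\langle\mathcal H(d,P_t)+\dot P_td\big\rangle.$$

The last function of $d$ is concave, and by (10) its derivative vanishes at $d_t$. It is therefore at most

$$E+\dot P_td_t=\frac{\mathrm d}{\mathrm dt}(P_td_t)-\ell_t.$$

Integration yields

$$\frac\Sigma M\ge\int_0^\tau\ell_t\,\mathrm dt+\theta(\Delta-\delta).\qquad(12)$$

Any competitor in (2) is realized by one bit with driven rates $r$ and $(rq-j)/(1-q)\le r$. That bit has $\Delta=\delta$, and the integral in (2) equals its $\Sigma+\delta$. By (11) and (12), the path of Lemma 3 is a minimizer. Hence $\int\ell_t\,\mathrm dt=\Phi$, and (12) is the second inequality in (4).

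For the first inequality, let $q_0$ instead maximize (1), and put $q_t=q_*+(q_0-q_*)e^{-\Lambda t}$. The maximum is interior: the objective vanishes at $q_*$, is positive above it, and has negative derivative at $1/2$. Stationarity gives $x_0=e^{-\Lambda\tau}x_\tau$, which is equivalent to $u(d_0)=u(d_\tau)$.

By concavity of $u$, the function $a_t=u(d_0)/u(d_t)$ lies in $(0,1]$, and it equals one at both ends. Since $\dot d_t=u(d_t)$, it obeys $\dot a_t=-a_tu'(d_t)$. Consequently,

$$\frac{\mathrm d}{\mathrm dt}D(t,a_t)\le\langle a_tu(d)+\dot a_td\rangle\le a_tu(d_t)+\dot a_td_t=\frac{\mathrm d}{\mathrm dt}(a_td_t).$$

Integration gives $\Delta\le d_\tau-d_0=C(\tau)\ln2$.

### Converses for repeated writing

Let $S^{(n)}$ and $Z^{(n)}$ be the states at the end of cycle $n$, and let $I_n=I(X_n;S^{(n)})$. The message $X_n$ is independent of $Z^{(n-1)}$. Together with (8), this gives

$$\begin{aligned}M\Delta_n&=I_n+H(S^{(n-1)})-H(S^{(n)}),\\Q_n&\ge\Sigma_n+I_n+H(Z^{(n-1)})-H(Z^{(n)}).\end{aligned}\qquad(13)$$

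The entropy differences telescope. Averaging (4) over cycles therefore yields

$$\bar I\le MC(\tau)\ln2+\frac{M\ln2}N,$$

$$\bar Q\ge M\mathcal Q(R,\tau)+(1+\theta)\Big(\bar I-M\delta-\frac{M\ln2}N\Big)-\frac{\ln|\mathcal A|}N.$$

Fano's inequality [21] gives $\bar I\ge(1-\varepsilon)K\ln2-\ln2$. The converses of Theorems 1 and 2 follow.

### The write rule and its heat

Take the path of Lemma 3, and put

$$b_t=\frac{rq_t-j_t}{1-q_t},\qquad\alpha_t=\ln\frac r{b_t}>0.$$

These functions are smooth, and $\mathcal Q(R,\tau)=\int\alpha_tj_t\,\mathrm dt$.

There is a set $\mathcal C\subset\{0,1\}^M$ with covering radius at most $Mq_0$ and $\ln|\mathcal C|\le Md_0+O(\ln M)$. Indeed, if $V$ is the volume of a ball of that radius, then $\lceil M2^M/V\rceil$ uniform points leave some configuration uncovered with probability at most $2^Me^{-M}<1$.

Each message will be represented by a translate $\mathcal C\oplus c$. Let $y(s)$ be the Hamming distance from $s$ to this translate, divided by $M$. A flip changes $y$ by $0$ or $\pm1/M$. At least $My$ flips lower it, namely those towards a nearest codeword.

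Put $\eta=M^{-1/2}$. Let $\psi$ vanish on $(-\infty,-2\eta]$, with a derivative that rises linearly from $0$ at $-2\eta$ to $1$ at $-\eta$ and then stays equal to $1$. Writing $z_+=\max(z,0)$, define

$$U_t(s)=M\alpha_t\,\psi\big(y(s)-q_t\big),\qquad w_{ss'}(t)=r\,e^{-[U_t(s')-U_t(s)]_+}\qquad(14)$$

for neighbouring $s,s'$. These Metropolis rates obey the cap. A driven jump releases heat $U_t(s)-U_t(s')$, and a noise jump releases none.

Start from any configuration, so that $y\le q_0$. Whenever $y>q_t$, the driven rate is $r$ for flips that lower $y$ and $b_t$ for flips that raise it. The drift of $y$ is then at most

$$(\lambda+b_t)(1-y)-(\lambda+r)y\le\dot q_t.$$

Apply Dynkin's formula and the inequality $(z+z')_+^2\le z_+^2+2z_+z'+z'^2$. The result is

$$\mathbb E\,\big(y(S(t))-q_t\big)_+^2\le(\lambda+r)t/M.\qquad(15)$$

Since $\psi(z)\le2\eta+z_+$, it follows that $\mathbb E\psi=O(M^{-1/2})$ throughout the cycle.

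Let $\mathcal N$ be the noise generator. Dynkin's formula for $U_t$ gives

$$Q=U_0-\mathbb EU_\tau+\int_0^\tau\mathbb E\,[\partial_tU_t+\mathcal NU_t]\,\mathrm dt.$$

The changes of $y$ over the $M$ possible flips sum to at most $1-2y$, and their squares sum to at most $1/M$. Taylor's inequality thus gives

$$\partial_tU_t+\mathcal NU_t\le M\alpha_t\psi'\,[\lambda(1-2y)-\dot q_t]+M\dot\alpha_t\psi+\frac{\lambda\alpha_t}{2\eta}.$$

Wherever $\psi'>0$ we have $y\ge q_t-2\eta$, so the bracket is at most $j_t+4\lambda\eta$. Moreover $\psi'\le1$, $j_t>0$, $U_\tau\ge0$ and $U_0=O(\sqrt M)$. Hence, for every initial configuration and every translate,

$$Q\le M\mathcal Q(R,\tau)+O(\sqrt M).\qquad(16)$$

### One decoder for all initial configurations

Take $K_0=\lfloor MR-M^{7/8}\rfloor$, and give each of the $2^{K_0}$ messages an independent uniform translate. Decode to the unique message whose translate lies within distance $Mq'$ of the register, where $q'=q_\tau+M^{-1/4}$. If there is no unique such message, output a default value.

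Fix the initial configuration. By (15), the correct translate fails the test with probability $O(M^{-1/2})$. The other translates are independent of the trajectory. The probability that any of them passes is at most

$$2^{K_0}|\mathcal C|\,e^{Mh(q')}\,2^{-M}\le\exp\big[-M^{7/8}\ln2+O(M^{3/4})\big].$$

The error probability, averaged over codes and messages, is therefore $O(M^{-1/2})$.

To treat all initial configurations together we use Ahlswede's elimination argument [22]. Draw $L$ independent codes, where $L$ is a power of two in $[M^2,2M^2)$. Fix an initial configuration. By Hoeffding's inequality, the average error of these codes exceeds its mean by $M^{-1/2}$ with probability at most $e^{-2M}$. Since $2^Me^{-2M}<1$, some family of $L$ codes has average error $O(M^{-1/2})$ from every initial configuration.

Let $\log_2L$ further message bits select the code. We write each of these bits into its own block of $m=\lfloor\sqrt M\rfloor$ extra physical bits, by a dynamical form of quantization index modulation [23]. In such a block, let $y$ now denote the fraction of ones, and put

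$$\Lambda'=2\lambda+\tfrac32r,\qquad z_t=e^{-\Lambda'(\tau-t)}\big(y_t-\tfrac12\big),\qquad\gamma=m^{-1/4}.$$

To write the value $\iota\in\{0,1\}$, use the grid $\gamma(2\mathbb Z+\iota)$. If the nearest grid point lies above $z_t$, drive $0\to1$ at rate $r$ and $1\to0$ at rate $r/2$. Otherwise exchange the two rates.

The drift of $z_t$ then points towards that grid point. Its magnitude is $(r/4)e^{-\Lambda'(\tau-t)}$, which is at least $c_0=(r/4)e^{-\Lambda'\tau}$. Let $f\le\gamma^2$ be the squared distance to the grid. For a nearest point $z^*$ we have $f(z+z')\le f(z)+2(z-z^*)z'+z'^2$. Using $\sqrt f\ge f/\gamma$, we obtain

$$\frac{\mathrm d}{\mathrm dt}\mathbb Ef\le-\frac{2c_0}\gamma\,\mathbb Ef+\frac{\lambda+r}m.$$

Decode by the parity of the nearest multiple of $\gamma$. An error requires $f\ge\gamma^2/4$, which has probability $O(m^{-3/4})$ from any initial state. The expected heat of the block is at most $mr\tau\ln2$.

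There are $O(\ln M)$ blocks, so they add $o(M)$ bits, $o(M)$ heat and $o(1)$ error. Each new message is independent of the configuration it meets. The bounds therefore hold in every cycle, for any $N$. With (16), this completes the proofs of Theorems 1 and 2.

### The modified Landauer constant

Put $\kappa=\sqrt{1+\rho}$ and $\beta=\Gamma_\rho-1=2/(\kappa-1)$, so that $\rho\beta^2=4(1+\beta)$. In the setting of Theorem 3(b), let $\pi$ be the stationary law of the noise and $p$ the law of the register given the message.

Orient each edge $s\to s'$ so that

$$x=\ln\frac{p(s')/\pi(s')}{p(s)/\pi(s)}\ge0.$$

If the forward noise flux is $f$, detailed balance makes the reverse flux $fe^x$. The net reverse noise current is $n=f(e^x-1)\ge fx$. The driven fluxes satisfy $F\le\rho f$. With $j=F-B$, the edge contributes $(j-n)x$ to the time derivative of $D_{\rm KL}(p\|\pi)$. It contributes at least $nx+j\ln(F/B)$ to the entropy production.

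If $j>0$ and $x>0$, then $\ln(F/B)\ge j/F\ge jx/(\rho n)$. The arithmetic–geometric mean inequality gives $(1+\beta)n+j^2/(\rho n)\ge\beta j$. Hence

$$nx+j\ln(F/B)\ge\beta(j-n)x.$$

If $j\le0$ or $x=0$, this is immediate. Summing over edges and integrating gives

$$\Sigma\ge\beta\,\mathbb E_X\big[D_{\rm KL}(p_\tau\|\pi)-D_{\rm KL}(p_0\|\pi)\big].\qquad(17)$$

In each cycle, the expectation equals the information written plus the change in the relative entropy of the unconditioned register. The latter telescopes, and the second line of (13) proves (b).

For one symmetric bit, (17) gives $\Phi\ge\beta\delta$, which is the lower bound in (a). For the upper bound, take the path with log-odds $x_t=\epsilon\,e^{2\lambda\kappa t}$. It is admissible for small $\epsilon$. Uniformly on $[0,\tau]$ as $\epsilon\downarrow0$,

$$j_t\sim\frac{\lambda(1+\kappa)}2x_t,\qquad\ln\frac{r(1-q_t)}{rq_t-j_t}\sim\frac\kappa{\kappa-1}x_t,\qquad\dot d_t\sim\frac{\lambda\kappa}2x_t^2.$$

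The ratio of the integral in (2) to $d_\tau-d_0$ therefore tends to $(\kappa+1)/(\kappa-1)$. By continuity in $\epsilon$, these paths realize all small $R$. This proves (a).

### Reversible logic

Let $Y_n$ be the required output of cycle $n$. Because $V_n$ is fresh and uniform, $Y_n$ is uniform and independent of $Z^{(n-1)}$. Apply (4) with label $Y_n$, treating $V_n$ as an auxiliary variable that stays constant during the cycle. The first line of (13) holds with $I_n=I(Y_n;S^{(n)})$. In the entropy balance (8), use

$$H(Z^{(n-1)},V_n\mid Y_n)\ge H(Z^{(n-1)}),$$

$$H(Z^{(n)},V_n\mid Y_n)\le H(Z^{(n)})-I_n+K\ln2.$$

The second line of (13) thus holds with $K\ln2$ subtracted from its right side. The converse for repeated writing, followed by Theorem 3(a), gives Corollary 4.

### General cells

**Continuity.** Replace the constraint $\langle\dot p\rangle=0$ in (7) by $\langle\dot p\rangle=\zeta$, for a vector $\zeta$ with zero sum. The resulting $W_*(\zeta)$ is concave and bounded above, and $\Pi(\zeta,W)$ is convex and bounded below.

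Fix one choice of $w$. By irreducibility, the map $p\mapsto\dot p$ sends a neighbourhood of the stationary law onto a neighbourhood of $\zeta=0$. For $W<W_*$, combine a small weight of these points with a mixture having $\langle\dot p\rangle=0$ and $\langle v\rangle>W$. This shows that the two functions are finite near $0$ and near $(0,W)$, respectively. They are therefore continuous there.

**Converse.** Choose a uniform cell and a uniform time in the whole run. Condition on the current message and on all other cells. The conditional law and the conditional mean driven rates form an operating point, except that some rates may vanish. The proof of Lemma 1 at $a=1$, together with (13), gives

$$\langle v\rangle=\frac{\bar I}{M\tau}+o(1),\qquad\langle\chi-v\rangle\le\frac{\bar\Sigma}{M\tau},\qquad\frac{\bar Q}{M\tau}\ge\langle\chi\rangle-o(1).$$

Also $\langle\dot p\rangle=O(1/N)$, since it is the total change of the mean one-cell marginal divided by $N\tau$.

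By Carathéodory's theorem, these averages are those of a finite mixture. If the heat is finite, zero rates occur in reverse pairs. Replacing each allowed pair by equal small rates changes the averages arbitrarily little. The bound on throughput does not involve $\chi$, so it needs no finiteness assumption. Fano's inequality and continuity now give both converses.

**Attainability.** Choose a mixture $(\pi_\nu,p_\nu,w_\nu)$ with $\langle\dot p\rangle=0$, $\langle v\rangle>W$ and $\langle\chi\rangle$ as close to $\Pi(W)$ as desired. Let $\mathsf G_\nu$ be the generator with rates $\lambda_{kl}+w_{\nu,kl}$, and put

$$p_\nu(t)=(p_\nu+\zeta)e^{t\mathsf G_\nu}.$$

For small $\tau$, there is a zero-sum vector $\zeta=O(\tau)$ for which these laws have the same average $\bar p$ at times $0$ and $\tau$. To see this, note that the mismatch at $\zeta=0$ is $O(\tau^2)$. Moreover, $\tau^{-1}\sum_\nu\pi_\nu(e^{\tau\mathsf G_\nu}-1)$ tends to an irreducible generator, which is invertible on zero-sum vectors.

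Let $\mathcal I_t$ be the mutual information between $\nu$ and the cell. Then $\mathcal I_\tau-\mathcal I_0=\tau\langle v\rangle+O(\tau^2)$, and the mean heat of the cell is $\tau\langle\chi\rangle+O(\tau^2)$.

Fix a small $\epsilon>0$ and take $R\ln2=\mathcal I_\tau-\mathcal I_0-2\epsilon$. For each cycle and message, draw $\lceil e^{M(\mathcal I_0+\epsilon)}\rceil$ independent words with law $\pi^{\otimes M}$. In an *ideal cycle*, one word of the message is chosen uniformly, and the cells evolve independently with laws $p_{\nu_i}(t)$. On average over the code, three facts hold.

1. The initial law, given the code and message, is within total variation $\epsilon_M\to0$ of $\bar p^{\otimes M}$. This is the soft-covering lemma [24]: a random codebook with rate above the mutual information simulates the product output law.
2. The chosen word can be decoded at time $\tau$ with vanishing error. This is the random-coding theorem [21], since the total rate is below $\mathcal I_\tau$.
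3. The final law is exactly $\bar p^{\otimes M}$.

Define the actual driven rates as the conditional means of the ideal rates, given the code, the message and the current configuration. They obey the caps. From the ideal initial law they reproduce the same fluxes and one-time laws. By the log-sum inequality, they produce no more entropy than the process conditioned on the word. Their entropy decrease exceeds that of the conditioned process by at most the entropy of the word given the final configuration, which is $o(M)$ by Fano's inequality. By (8), the mean heat per cell is at most $\tau\langle\chi\rangle+O(\tau^2)+o(1)$.

Now start from $\bar p^{\otimes M}$ and run the actual rates. By facts 1 and 3 and induction, the joint law of the code, message and initial configuration of cycle $n$ is within $n\epsilon_M$ of the ideal one. The positive rates are bounded away from zero, so the expected heat of a cycle is $O(M)$ in absolute value from every configuration. Letting $N\to\infty$ with $N\epsilon_M\to0$ therefore preserves both the error and heat estimates.

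By Markov's inequality, all but a vanishing fraction of code sequences have vanishing error. Discarding the others changes the mean heat by $o(M)$, so one deterministic sequence satisfies both estimates. Taking $\epsilon=\tau^2$ and $\tau$ small proves Theorem 5. ∎
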